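# A Simpler Proof of BIC Context Tree Consistency With a Growing Recovery Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—A shorter, self-contained proof is given of the theorem of Talata and Duncan on the Bayesian information criterion (BIC) context tree estimator with no depth bound. For a stationary ergodic process on a finite alphabet $A$ satisfying their mixing condition, the estimator recovers the context tree up to level $K(n)\le \log n/(20\log|A|)$, eventually almost surely, provided that the internal nodes of length less than $K(n)$ satisfy their separation condition. No lower bound on the transition probabilities is needed. The original statement requires separation at the last level only. This suffices if $K(n)$ skips only finitely many values, as the original proof presupposes, and an example shows that it can fail otherwise. Overestimation is excluded by one supermartingale, and underestimation by second moments. Recovery up to any constant level follows for every stationary ergodic process.**

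***Index Terms*—Bayesian information criterion (BIC), context tree, ergodic processes, infinite memory, method of mixtures, strong consistency.**

## I. INTRODUCTION

Consider a stationary ergodic process $\{X_i, i\in\mathbb Z\}$ with values in a finite alphabet $A$, $|A|\ge2$. The length of a string $s$ is $l(s)$ and its probability is $Q(s)$. If $Q(s)>0$, the distribution of the next symbol is $p_s(a)=Q(sa)/Q(s)$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the information divergence.

All trees are complete suffix trees: the root is the empty string, and an internal node $s$ has the children $bs$, $b\in A$. A tree $T$ is identified with its set of leaves. Its depth is $d(T)$, and its truncation at level $K$ is $T|_K$. A tree *growing from* $s$ is defined in the same way, with $s$ as its root.

**Definition 1.1:** A string $s$ is *sufficient* if $Q(s)=0$, or if the conditional distribution of $X_0$ given $X_{-\infty}^{-1}$ is almost surely $p_s$ on the event that $X_{-\infty}^{-1}$ ends with $s$. The *context tree* $T_0$ is the tree whose internal nodes are the strings that are not sufficient. Its finite leaves of positive probability are the *contexts*.

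A string with a sufficient suffix is sufficient, so $T_0$ is well defined. Its depth may be infinite. Unless another tree is named, a *node* is a finite node of $T_0$, either internal or a leaf.

**Definition 1.2:** The *mixing condition* of [1] holds if there is $0<\psi<1$ such that, for every node $s$ with $Q(s)>0$ and every $k\ge1$,

$$
\mathrm{Prob}\{X_{l(s)+k+1}^{2l(s)+k}=s\mid X_1^{l(s)}=s\}\le(1+\psi^k)\,Q(s). \tag{1}
$$

Context trees were introduced by Rissanen [2]. Strong consistency of BIC was proved for Markov orders by Csiszár and Shields [3], for context trees under a depth bound $o(\log n)$ by Csiszár and Talata [5], and for finite context trees without a depth bound by Garivier [6]. Talata and Duncan [1] treated infinite trees without a depth bound, and let the recovery level grow with the sample size $n$. Garivier and Leonardi [7] later gave nonasymptotic bounds at a fixed level. Without a depth bound, their overestimation bound needs a penalty larger than that of BIC.

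The proof in [1] has three cases. Underestimation and shallow overestimation are handled with typicality theorems from [4] and [5]. Deep overestimation is handled by comparison with the Krichevsky–Trofimov distribution. The proof given here uses none of these results. One inequality excludes overestimation at all depths. Underestimation is excluded by comparing a node with one of its descendants, for which Chebyshev's inequality is accurate enough.

Several of the ideas are known.

- The supermartingale uses Robbins' method of mixtures [9]. Products of mixtures with discrete priors appear in Kaufmann and Koolen [10], and weights on trees in [11]. Its first term is Barron's competitive optimality argument [12], which is also behind the deep case in [1].
- The reduction to one descendant is used at a fixed level in [7].
- The divergence inequality (8) is standard; see [13].
- The doubling step in Lemma 3.3 is as in Peligrad and Utev [14]. The stopping times there are related to the regeneration times of [15].

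Section II states the results and Section III proves them. Section IV compares the proofs and gives the example on skipped levels.

## II. CONSISTENCY RESULTS

Let $N_n(s)$ be the number of occurrences of $s$ in the sample $X_1^n$. Put

$$
M_n(s)=\sum_{a\in A}N_n(sa),\qquad \hat p_s(a)=\frac{N_n(sa)}{M_n(s)},\qquad L_n(s)=\sum_{a\in A}N_n(sa)\log\hat p_s(a),
$$

where terms with a zero count are omitted. A finite tree is *reasonable* if each of its internal nodes has a child that occurs in the sample.

**Definition 2.1:** With $\kappa=(|A|-1)/2$, the estimator $\hat T_n$ is any minimizer, over all reasonable trees, of

$$
\mathrm{BIC}_n(T)=-\sum_{s\in T}L_n(s)+\kappa|T|\log n .
$$

**Definition 2.2:** The *separation* of an internal node $s$ is

$$
\Delta(s)=\max_T\frac1{|T|}\sum_{u\in T}Q(u)D(p_u\|p_s), \tag{2}
$$

where $T$ ranges over all finite trees growing from $s$.

**Remark 2.3:** As $s$ is not sufficient, martingale convergence gives an extension $u$ of $s$ to the left with $Q(u)>0$ and $p_u\ne p_s$. Hence $\Delta(s)>0$. The sum in (2) is $Q(s)$ times a mutual information with the next symbol, so it is at most $\log|A|$. Thus the maximum is attained, and a maximizer has at most $(\log|A|)/\Delta(s)$ leaves. The quantity $\Delta h^D_{\max}(s)$ of [1] is the same maximum restricted to depth at most $D$. It is therefore at most $\Delta(s)$ for every $D$.

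Fix $\varepsilon>0$ and write

$$
\alpha=\frac1{20\log|A|},\qquad \delta_n=\frac{\log^{1+\varepsilon}n}{\sqrt n}.
$$

**Theorem 2.4:** Let a stationary ergodic process satisfy the mixing condition. Suppose that, for all large $n$, $K(n)\le\alpha\log n$ and

$$
\Delta(s)\ge\delta_n\quad\text{for every internal node $s$ with } l(s)<K(n). \tag{3}
$$

Then $\hat T_n|_{K(n)}=T_0|_{K(n)}$ eventually almost surely as $n\to\infty$.

*Proof:* See Section III.

**Remark 2.5:** Theorem 2.7 of [1] also assumes that the nonzero transition probabilities are bounded away from zero, and it lets $\alpha$ depend on the process. It takes $K(n)$ nondecreasing and imposes the bound in (3) on $\Delta h^D_{\max}(s)$, but only for $l(s)=K(n)-1$.

The proof in [1] reaches a shorter node $s$ by using the condition at an earlier sample size $m$ with $K(m)=l(s)+1$. This presupposes that $K$ is bounded or takes all sufficiently large values. In that case (3) follows. Indeed, $\delta_n$ is eventually decreasing, so $\Delta(s)\ge\delta_m\ge\delta_n$ apart from a fixed finite set of nodes, and each of those has $\Delta(s)>0$. Thus Theorem 2.4 contains the theorem of [1] under this proviso. The proviso cannot be dropped: Section IV shows that the statement is then false for every estimator.

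**Theorem 2.6 ([1, Theorem 2.11]):** For every stationary ergodic process and every constant $K$, $\hat T_n|_K=T_0|_K$ eventually almost surely as $n\to\infty$.

*Proof:* See Section III.

## III. CONSISTENCY PROOFS

For a finite tree $T$ growing from $s$, put

$$
G_n(s,T)=\sum_{u\in T}L_n(u)-L_n(s).
$$

Replacing a leaf $s$ by $T$ lowers the BIC by

$$
G_n(s,T)-\kappa(|T|-1)\log n. \tag{4}
$$

If $\hat T_n|_K\ne T_0|_K$, take a shortest string that is internal in exactly one of the two trees. Its length is less than $K$, and it is a leaf of the other tree. Both theorems therefore follow from Lemmas 3.1 and 3.2.

**Lemma 3.1:** Under the mixing condition, eventually almost surely, no internal node $s$ with $l(s)\le\alpha\log n$ and $\Delta(s)\ge\delta_n$ is a leaf of $\hat T_n$. For every stationary ergodic process, each fixed internal node is eventually almost surely not a leaf of $\hat T_n$.

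**Lemma 3.2:** For every stationary process, eventually almost surely, no leaf $c$ of $T_0$ with $l(c)\le\alpha\log n$ is an internal node of $\hat T_n$.

Lemma 3.1 uses a second moment bound. Let $I_t(w)$ be the indicator that an occurrence of $w$ ends at time $t$. Put $S_m(w)=\sum_{t=1}^m(I_t(w)-Q(w))$, and let $\|\cdot\|$ be the $L^2$ norm.

**Lemma 3.3:** Under the mixing condition there is a constant $C$ with the following property. If $n\ge2$ is a power of two, $u$ is a node with $Q(u)\ge1/n$, and $w=ua$ with $a\in A$, then

$$
\Big\|\max_{m\le n}|S_m(w)|\Big\|\le C\,n^{2/3}(\log n)^3\sqrt{Q(w)}.
$$

Constants below do not depend on $n$ or on the strings and trees considered.

### Proof of Lemma 3.1

For each internal node $s$, fix a maximizer in (2). One of its leaves $u$ satisfies

$$
Q(u)D(p_u\|p_s)\ge\Delta(s). \tag{5}
$$

If a proper suffix of $u$ is a context, replace $u$ by that context. This preserves (5), so $u=u(s)$ may be taken to be a node. Let $T$ be the smallest tree growing from $s$ with $u$ as a leaf. By Remark 2.3, $|T|\le(\log|A|)/\Delta(s)$.

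Since $N_n(sa)\ge\sum_{v\in T}N_n(va)$,

$$
G_n(s,T)\ge\sum_{v\in T}M_n(v)D(\hat p_v\|\hat p_s)\ge M_n(u)D(\hat p_u\|\hat p_s).
$$

If $u$ occurs in the sample, replacing a leaf $s$ by $T$ keeps a tree reasonable. By (4), it is thus enough to show

$$
M_n(u)D(\hat p_u\|\hat p_s)>\kappa|T|\log n. \tag{6}
$$

For fixed $s$, the left side grows linearly by the ergodic theorem. This proves the second assertion.

Now assume mixing, and let $l(s)\le\alpha\log n$ and $\Delta(s)\ge\delta_n$. Then the right side of (6) is $O(\sqrt n/\log^\varepsilon n)$, and $l(u)\le l(s)+|T|=O(\sqrt n)$. Since $p_u\le p_s/Q(u)$, (5) gives $\delta_n\le Q(u)\log(1/Q(u))$. For large $n$ it follows that $Q(u)\ge1/n$, and hence $p_u\le np_s$.

There are $O(2^{k/20})$ strings $s$ with $l(s)\le\alpha\log2^k$. Take those internal nodes among them for which $Q(u(s))\ge2^{-k}$, and consider the strings $w=sa$ and $w=u(s)a$, $a\in A$. By Lemma 3.3 and Chebyshev's inequality, the probability that one of these has

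$$
\max_{m\le2^k}|S_m(w)|>2^{0.7k}\sqrt{Q(w)}
$$

is $O(2^{k/20}k^62^{-k/15})$, which is summable in $k$. Apply the Borel–Cantelli lemma, take $2^{k-1}<n\le2^k$, and note that

$$
N_n(w)-nQ(w)=S_n(w)-S_{l(w)-1}(w)-(l(w)-1)Q(w).
$$

Eventually almost surely, for all the nodes $s$ under consideration, this gives

$$
\Big|\sqrt{N_n(za)/n}-\sqrt{Q(za)}\Big|=O(n^{-0.3}),\qquad z\in\{s,u\},\ a\in A. \tag{7}
$$

For distributions $P,P'$ on $A$ and the Euclidean norm $|\cdot|$,

$$
|\sqrt P-\sqrt{P'}|^2\le D(P\|P')\le(2+\log n)|\sqrt P-\sqrt{P'}|^2, \tag{8}
$$

where the upper bound assumes $P\le nP'$. To see this, write a finite divergence as $\sum_aP'(a)f\big(\sqrt{P(a)/P'(a)}\big)$ with $f(x)=2x^2\log x-x^2+1$. The lower bound follows from $\log x\ge1-1/x$. The upper bound is Taylor's formula, as $f(1)=f'(1)=0$ and $f''(x)=4(1+\log x)$.

Put $\lambda=\sqrt{Q(u)}\,|\sqrt{p_u}-\sqrt{p_s}|$. By (5) and (8), for large $n$,

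$$
\frac{\log^\varepsilon n}{2\sqrt n}\le\lambda^2\le2Q(u).
$$

By (7), the vectors $(\sqrt{N_n(za)/n})_a$ and $(\sqrt{Q(za)})_a$ are within distance $\eta=O(n^{-0.3})=o(\lambda)$. Their lengths are $\sqrt{M_n(z)/n}$ and $\sqrt{Q(z)}$, and their directions are $\sqrt{\hat p_z}$ and $\sqrt{p_z}$. Since $Q(s)\ge Q(u)$, it follows that $M_n(u)\ge nQ(u)/4$ and

$$
|\sqrt{\hat p_z}-\sqrt{p_z}|\le2\eta/\sqrt{Q(u)},\qquad z\in\{s,u\}.
$$

The lower bound in (8) and the triangle inequality now give, for large $n$,

$$
M_n(u)D(\hat p_u\|\hat p_s)\ge\frac n4(\lambda-4\eta)^2\ge\frac{\sqrt n\,\log^\varepsilon n}{32}.
$$

This proves (6). ∎

### Proof of Lemma 3.2

A leaf of probability zero almost surely never occurs, so it cannot be internal in a reasonable tree. Let $c$ be a context and $p=p_c$. For a string $u$ with suffix $c$, put

$$
W_n(u)=\sum_{\theta}\pi(\theta)\exp\sum_{a\in A}\Big[\theta_aN_n(ua)-(e^{\theta_a}-1)p(a)M_n(u)\Big].
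$$

Under the probability distribution $\pi$, the coordinates $\theta_a$ are independent and take the values $0$ and $\pm2^j$, $j\in\mathbb Z$, with weights proportional to $1$ and $1/(1+j^2)$, respectively.

The exponential changes at time $t$ only if $X_1^{t-1}$ ends with $u$. In that case $X_t$ has conditional distribution $p$, and the exponential is multiplied by a factor of conditional mean $xe^{1-x}\le1$, where $x=\sum_ap(a)e^{\theta_a}$. So $W_n(u)$ is a supermartingale with respect to $\sigma(X_1^n)$. If $T$ grows from $c$, then $\prod_{u\in T}W_n(u)$ is one too, because at most one factor changes at each step. Therefore

$$
Z_n=\frac{|A|^{-n}}{Q(X_1^n)}+\sum_c\sum_T|A|^{-l(c)}4^{-|T|}\prod_{u\in T}W_n(u)
$$

is a nonnegative supermartingale, where $c$ ranges over the contexts and $T$ over the finite trees growing from $c$.

Kraft's inequality gives $Z_0\le2$: the contexts are suffix-free, and the trees have a prefix code with one bit per node, hence fewer than $2|T|$ bits. Thus $\zeta=\log\sup_nZ_n$ is almost surely finite. For all $n,c,T$,

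$$
-\log Q(X_1^n)\le n\log|A|+\zeta, \tag{9}
$$

$$
\sum_{u\in T}\log W_n(u)\le l(c)\log|A|+|T|\log4+\zeta. \tag{10}
$$

Next, for large $n$ and all $c,u$,

$$
\log W_n(u)\ge\tfrac12M_n(u)D(\hat p_u\|p)-O(\log\log n). \tag{11}
$$

To prove this, write $N=N_n(ua)$ and $\mu=p(a)M_n(u)$. The $a$th term of the exponent is the concave function $g(\theta)=N\theta-\mu(e^\theta-1)$, with $g(0)=0$. The suprema of these functions add up to $M_n(u)D(\hat p_u\|p)$. If $N\ge1$, the maximizer is $\theta^*=\log(N/\mu)$. In that case $p(a)\ge Q(X_1^n)$, so (9) gives $|\theta^*|\le n^2$ for large $n$. Choose $\theta_a$ as follows.

- If $N=0$, take $\theta_a=-1$. Then $g(\theta_a)\ge\mu/2=\frac12\sup g$.
- If $|\theta^*|\ge1/n$, round $\theta^*$ toward zero to a value $\pm2^j$. By concavity, $g(\theta_a)\ge\frac12\sup g$.
- If $|\theta^*|<1/n$, take $\theta_a=0$. Here $\sup g\le\theta^*g'(0)\le1$.

All the exponents $j$ used are $O(\log n)$ in absolute value, so $-\log\pi(\theta)=O(\log\log n)$. Keeping only this term of $W_n(u)$ proves (11).

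Finally, $L_n(c)\ge\sum_aN_n(ca)\log p(a)$ gives

$$
G_n(c,T)\le\sum_{u\in T}M_n(u)D(\hat p_u\|p)-\sum_t\log p(X_t).
$$

The last sum is over the times $t\le n$ at which $X_1^{t-1}$ ends with $c$ but with no leaf of $T$. Such times satisfy $t\le d(T)\le l(c)+|T|$, and the $p(X_t)$ are among the factors in the chain rule for $Q(X_1^{d(T)})$. Hence (9)–(11) yield, for large $n$ and simultaneously for all $c$ and $T$,

$$
G_n(c,T)\le3l(c)\log|A|+3\zeta+O(|T|\log\log n). \tag{12}
$$

If $l(c)\le\alpha\log n$ and $|T|\ge2$, then for large $n$ this is less than $\frac14|T|\log n\le\kappa(|T|-1)\log n$. So if $c$ were internal in $\hat T_n$, pruning at $c$ would give a reasonable tree with a smaller BIC, by (4). ∎

### Proof of Lemma 3.3

Assume $Q(w)>0$ and $q=\max_aQ(a)<1$, since otherwise $S_m(w)=0$. Let $\mathcal F_t=\sigma(X_i,i\le t)$ and $E_0=E[\,\cdot\mid\mathcal F_0]$.

*Step 1: Overlaps.* There is $R=O(\log^3n)$, $R\ge1$, such that each nonempty suffix $z$ of $w$ can end at no more than $R$ of any $l(z)+1$ consecutive times.

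Two overlapping occurrences of $z=z'a$ at distance $r$ make $r$ a period of $z'$, so it suffices to show $l(z')/r=O(\log^3n)$. Let $z_j$ be the suffix of $z'$ of length $jr$. It is a node, being a suffix of $u$, and $z_{3j}=z_jz_jz_j$. Choose $j_0$ with $1+\psi^{j_0}\le q^{-1/2}$. For $j\ge j_0$, (1) gives

$$
Q(z_{3j})\le(1+\psi^j)Q(z_j)^2\le Q(z_j)^{3/2}.
$$

Thus $3^ij_0r\le l(z')$ implies $1/n\le Q(z')\le q^{(3/2)^i}$, and so $3^i=O(\log^3n)$.

*Step 2: A variance bound.* Fix $m\ge1$ and a nonempty suffix $z=bv$ of $w$, where $b\in A$. If $v$ ends at time $i$, let $\tau_i\le\infty$ be the first $t\ge i$ for which $vX_{i+1}^t$ is an internal node. Before $\tau_i$ this string is sufficient, so it determines the law of the next symbol. Consequently:

> (∗) Given $\mathcal F_i$, on the event that $v$ ends at $i$, the stopped continuation $X_{i+1}^{\tau_i}$ has a fixed law, which does not depend on the past.

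Let $U(z)$ be the expected number of occurrences of $z$ ending in $[0,\min(\tau_0,m))$, given that $z$ ends at $0$. It is claimed that

$$
\|S_m(z)\|^2\le2mQ(z)\Big(U(z)+R+\frac\psi{1-\psi}\Big). \tag{13}
$$

Let $y$ be a possible finite value of $X_1^{\tau_0}$. Then $zy$ is a node, because it is a child of the internal node $vy$. By (∗), an occurrence of $z$ is followed by $y$ with the same probability $Q(zy)/Q(z)$, whatever precedes it. Apply (1) to $zy$ and cancel this factor. For $k>l(y)+l(z)$, the result is

$$
\mathrm{Prob}\{I_k(z)=1\mid I_0(z)=1,\ X_1^{\tau_0}=y\}\le\big(1+\psi^{k-l(y)-l(z)}\big)Q(z).
$$

Now split the times $k\ge0$ into $k<\tau_0$, $\tau_0\le k\le\tau_0+l(z)$, and the rest. Using Step 1 for the middle range gives

$$
\sum_{k=0}^{m-1}\big(\mathrm{Prob}\{I_k(z)=1\mid I_0(z)=1\}-Q(z)\big)^+\le U(z)+R+\frac\psi{1-\psi}.
$$

Summing covariances proves (13).

*Step 3: A bound for large $U(z)$.* For a suffix $x$ of $w$, write $\rho_x=Q(w)/Q(x)\le1$. With $z=bv$ as above and $U(z)>0$, it is claimed that

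$$
\big\|E_0[S_m(w)-\rho_vS_m(v)]\big\|\le\frac{4Rm\sqrt{Q(z)}}{U(z)}. \tag{14}
$$

Say that $i$ *covers* $t$ if $v$ ends at $i$ and $i+l(w)\le t<\tau_i$. Let $H$ count the times $t\in[1,m]$ at which $w$ ends and which no $i\ge1$ covers. Whether $t$ is such a time is determined by $\mathcal F_t$.

By (∗), each such $t$ starts an interval $[t,\min(\tau_t,t+m))$ in which the conditional mean number of endings of $z$ is $U(z)$. If two of these intervals meet, their starting times differ by less than $l(w)$, since otherwise the earlier one would cover the later one. By Step 1, no time lies in more than $R$ of the intervals. Therefore

$$
U(z)\,E_0H\le R\,E_0\sum_{t=1}^{2m}I_t(z). \tag{15}
$$

Classify the other occurrences of $w$ by their last covering time. The event that $w$ ends at $i+k$ and that $i$ is the last time covering $i+k$ is determined by $I_i(v)$ and the stopped continuation after $i$. By (∗), its probability given $\mathcal F_i$ is $\beta_kI_i(v)$ for a constant $\beta_k$. For a fixed ending time these events are disjoint, so stationarity gives $\sum_k\beta_k\le\rho_v$. Hence

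$$
E_0[S_m(w)-\rho_vS_m(v)]=E_0H-E_0\sum_{i=1}^m\gamma_iI_i(v),\qquad \gamma_i=\rho_v-\sum_{k\le m-i}\beta_k\ge0 .
$$

By (15), the first term on the right has norm at most $2Rm\sqrt{Q(z)}/U(z)$. Taking expectations in the identity and in (15) gives

$$
Q(v)\sum_i\gamma_i=EH\le2RmQ(z)/U(z).
$$

The second term has norm at most $\sqrt{Q(v)}\sum_i\gamma_i$, so it obeys the same bound, as $Q(z)\le Q(v)$. This proves (14).

*Step 4: Combination.* Call a suffix $z$ of $w$ *light* if it is empty or $\rho_zU(z)\le m^{1/3}$. For light $z$, (13) gives $\rho_z\|S_m(z)\|=O\big(Rm^{2/3}\sqrt{Q(w)}\big)$. If $w$ is light, use this with $z=w$. Otherwise apply (14) to the shortest suffix $z=bv$ that is not light, noting that $v$ is light and that $\rho_z\sqrt{Q(z)}\le\sqrt{Q(w)}$. In both cases,

$$
\|E_0S_m(w)\|=O(Bm^{2/3}),\qquad B=R\sqrt{Q(w)}.
$$

After its conditional mean given $\mathcal F_m$ is subtracted, $S_{2m}(w)-S_m(w)$ is orthogonal to $S_m(w)$. Thus

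$$
\|S_{2m}(w)\|\le\sqrt2\,\|S_m(w)\|+\|E_0S_m(w)\|.
$$

Since $\|S_1(w)\|\le B$ and $\sqrt2<2^{2/3}$, induction gives $\|S_{2^j}(w)\|=O(B2^{2j/3})$.

*Step 5: The maximum.* Let $n=2^k$. Each interval $[1,m]$ with $m\le n$ is a disjoint union of dyadic blocks, at most one of each length. There are $2^{k-j}$ blocks of length $2^j$, so

$$
\Big\|\max_{m\le n}|S_m(w)|\Big\|\le\sum_{j=0}^k2^{(k-j)/2}\|S_{2^j}(w)\|=O(Bn^{2/3}).
$$

This proves the lemma. ∎

## IV. DISCUSSION

Steps 1–4 of Lemma 3.3 serve only to obtain the theorem under its literal hypotheses, in which (1) is assumed for nodes alone. The proof in [1] works with strings of length $O(\log n)$. It states a typicality bound for nodes and then applies it to the strings $ua$, which need not be nodes. If (1) is granted for those strings, summing covariances gives at once

$$
\|S_m(w)\|^2\le2mQ(w)\big(l(w)+1/(1-\psi)\big),
$$

and for strings of logarithmic length this line replaces the four steps.

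The bound (12) explains why overestimation needs no division by depth. Each leaf of a competing tree gains $O(\log\log n)$ on average, apart from a term depending on $c$ alone, while it is charged a multiple of $\log n$. In particular, the proof of Theorem 2.6 still works if $\kappa\log n$ is replaced by $C\log\log n$, with $C$ large enough in terms of $|A|$. For Markov orders, van Handel [8] obtained a penalty of this size under a logarithmic bound on the order.

It remains to show that separation at level $K(n)-1$ alone is not enough when $K$ skips infinitely many values. Let $A=\{0,1,2\}$ and $K(n)=2\lfloor\log\log n\rfloor+1$ for large $n$. For each even $k$, choose $n_k$ with $K(n_k)=k+3$ and a bit $\omega_k$. Give the next symbols $0,1,2$ the probabilities $\frac13-h,\frac13+h,\frac13$, where $h$ is defined from the past and a small constant $\gamma>0$ as follows.

- If the past ends with $10^k$, $k\ge0$, then $h=\gamma2^{-k}$, increased by $\gamma\omega_kn_k^{-2}$ if $k$ is even and the past ends with $110^k$.
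- For all other pasts, $h=0$.

The symbol $2$ occurs at independent times and erases the memory. So these rules define a stationary ergodic process, and its transition probabilities are at least $1/4$.

Two pasts followed by the same $j$ symbols have transition probabilities differing by $O(\gamma2^{-j})$. The laws of the future given any two pasts therefore agree within a factor $1+O(\gamma)$. A gap of length $k$ transmits information only if it contains no $2$, which has probability $(2/3)^k$. Hence (1) holds with $\psi=2/3$ when $\gamma$ is small.

The internal nodes are the strings $0^k$, together with the strings $10^k$ for which $k$ is even and $\omega_k=1$. The only one at the even level $K(n)-1$ is $0^{K(n)-1}$. By Pinsker's inequality, the tree consisting of the children of $0^k$ already gives a value of order at least $16^{-k}$ in (2). At $k=K(n)-1$ this is much larger than $\delta_n$. All the stated hypotheses of [1, Theorem 2.7] are thus satisfied, whatever the bits are.

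The tree $T_0|_{K(n_k)}$ determines $\omega_k$. However, coupling from the last $2$ before time $1$ shows that changing $\omega_k$ changes the law of $X_1^{n_k}$ by only $O(1/n_k)$ in total variation. If the bits are independent and uniform, any estimator therefore errs at sample size $n_k$ with probability at least $\frac12-o(1)$. By Fatou's lemma and Fubini's theorem, for some fixed choice of the bits it errs infinitely often with positive probability.
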